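# Sample Complexity of Uniformity Testing for Oblique Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many samples are needed to decide whether a histogram with $k$ oblique cells in $[0,1]^d$ is uniform or $\varepsilon$-far from uniform in $L_1$. For axis-parallel cells in fixed dimension, about $\sqrt k/\varepsilon^2$ samples suffice, far fewer than learning requires. We show that almost all of this advantage is lost once the cells may be tilted. For every fixed $d\ge3$, the sample complexity is $\Theta(k/\varepsilon^2)$, both for oblique trees and for arbitrary convex partitions. In the plane, for bounded densities, it is $k/(\varepsilon^2\sqrt{\log k})$ up to a power of $\log\log k$.

## 1 Introduction

Checking a model is often much cheaper than fitting it. A distribution on $k$ points is learned to $L_1$-error $\varepsilon$ from $\Theta(k/\varepsilon^2)$ samples, whereas its uniformity is tested with $\Theta(\sqrt k/\varepsilon^2)$ samples (Paninski, 2008; Valiant and Valiant, 2017). On a continuous domain neither task is possible without structure, and a basic question is which structured families preserve this gap.

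Histograms with unknown cells are a central case. Diakonikolas et al. (2015) proved that $\Theta(\sqrt k/\varepsilon^2)$ remains the answer for $k$ intervals on the line. Diakonikolas et al. (2019) extended the upper bound, up to logarithmic factors, to $k$ axis-parallel boxes in any fixed dimension. Moreover, Diakonikolas et al. (2024) obtained two-sample tests for unions of boxes with sample size sublinear in $k$. For labeled data, testing with fewer examples than learning goes back to Kearns and Ron (2000). Testing against general bounded classes of distinguishers is studied by Bun et al. (2026).

However, these histogram tests depend on the coordinate axes. They do not cover triangulations, oblique decision trees (Murthy et al., 1994), or random projection trees (Dasgupta and Freund, 2008). To our knowledge, even the exponent of $k$ was open for oblique trees in the plane. The available lower bound was the one inherited from boxes, of order $\sqrt k/\varepsilon^2$ up to logarithms, and the available upper bound was the cost $O(k\log k/\varepsilon^2)$ of learning.

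This paper closes that polynomial gap in every dimension. The contributions are the following.

*(i)* We prove the lower bounds $\Omega(k/\varepsilon^2)$ for $d\ge3$ and $\Omega(k/(\varepsilon^2\sqrt{\log k}))$ for $d=2$. They hold for balanced oblique trees whose densities are bounded by $2$.

*(ii)* We give a test with $O(k/\varepsilon^2)$ samples for arbitrary convex cells. It rests on a counting result: up to constant affine precision, the cube has only $e^{O(k)}$ packings by ellipsoids of volume $1/k$.

*(iii)* We show that the factor $\sqrt{\log k}$ in the plane is real. For bounded densities, a test that multiplies evidence over $O(\log\log k)$ rounds matches the lower bound up to $(\log\log k)^5$.

Section 2 constructs the tests and the hard instances. Section 3 states the main results, and Section 4 relates them to earlier work. The intermediate results are collected in Section 5, and all proofs are in Section 6.

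## 2 Methodology

### 2.1 Notations

We write $|A|$ for the volume of a subset of $\mathbb R^d$, or for the cardinality of a finite set, and $[m]:=\{1,\dots,m\}$. The constants $c,C>0$ may change from line to line. They depend only on $d$, and on the density bound $B$ where one is assumed. For matrices, $\circ$ is the entrywise product and $\preceq$ is the positive semidefinite order.

Let $\mathrm P_n$ be the empirical measure of $n$ independent points with law $\mathrm P$. If $\mathrm P(U)\le u$, the Chernoff and Chebyshev inequalities give
$$
\Pr\big(\mathrm P(U)-\mathrm P_n(U)\ge\tau\big)\le e^{-n\tau^2/(2u)},\qquad
\Pr\big(|\mathrm P(U)-\mathrm P_n(U)|\ge\tau\big)\le \frac{u}{n\tau^2}.\tag{1}
$$

### 2.2 Uniformity Testing for Oblique Histograms

Let $\mathcal C_k$ be the set of densities $q$ for which $[0,1]^d$ is covered by at most $k$ convex cells $C_i\subset[0,1]^d$ with disjoint interiors, and $q$ equals a constant $q_i$ on the interior of $C_i$. Let $\mathcal T_k\subset\mathcal C_k$ consist of the *oblique trees*, whose cells arise from recursive splits by hyperplanes. The subclasses with $q\le B$ are denoted by $\mathcal C_k(B)$ and $\mathcal T_k(B)$. We put $g:=q-1$ on the cube and $g:=0$ outside it.

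**Definition 1.** For a class $\mathcal Q$ of densities, $n^*(\mathcal Q,\varepsilon)$ is the least sample size for which some randomized test accepts the uniform density with probability at least $2/3$, and rejects every $q\in\mathcal Q$ with $\|q-1\|_1\ge\varepsilon$ with probability at least $2/3$.

### 2.3 The Packing Test

For $v>0$, let $\mathcal E_v$ be a maximal family of open ellipsoids of volume $v$ in the cube such that $|E\cap E'|\le v/2$ for distinct members. We call its members *templates*. The first test looks for a union of disjoint templates that contains too few points. The constant $C_0\ge1$ comes from Lemma 6, and $C_1$ is sufficiently large.

> **Algorithm 1: Packing test**
>
> **Input:** $n$ sample points.
>
> 1. For each integer $\ell$ with $2^{-\ell}<2k$, put $v_\ell:=2^{-\ell-1}/(C_0k)$ and $\tau_\ell:=C_12^{-|\ell|/4}\sqrt{k/n}$.
> 2. Let $\mathcal U_\ell$ be the set of unions of at most $k$ pairwise disjoint members of $\mathcal E_{v_\ell}$.
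>
> **Output:** Reject if $|U|-\mathrm P_n(U)\ge\tau_\ell$ for some $\ell$ and some $U\in\mathcal U_\ell$.

### 2.4 The Chain Test in the Plane

Let $d=2$, and set
$$
J:=\log_2k,\quad L:=\log_2J,\quad D:=\lceil J^4\rceil,\quad \bar m:=\lceil2L\rceil+1,\quad \delta:=\frac1{1000\,\bar m}.
$$

A *type* is a pair $(a,w)$ of numbers in $\{1,\frac12,\frac14,\dots\}$. For a given type, put $v:=aw$, $N:=1/w$ and $H:=1+\log_2N$. The type is *admissible* if $J^{-2}/(192k)\le v\le J^2/k$.

Let $\mathcal X$ be the set of triples $x=(I,i,j)$, where $I=[x_0,x_0+a]\subset[0,1]$ is a dyadic interval and $0\le i,j<N$ are integers. The *plank* $P_x$ is the parallelogram with vertical sides
$$\{x_0\}\times[iw,(i+1)w]\quad\text{and}\quad\{x_0+a\}\times[jw,(j+1)w].$$
It has area $v$, and $|\mathcal X|=a/v^2$. Let $W_x$ be the parallelogram with the same lower edge and vertical thickness $Dw$, and define
$$\varphi_x:=v^{-1/2}\big(\mathbf 1_{P_x}-D^{-1}\mathbf 1_{W_x}\big).$$

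If $x$ and $y$ share the interval $I$, let $\kappa(x,y):=2^{-h}$, where $2^h$ is the side of the smallest dyadic square of $\{0,\dots,N-1\}^2$ containing both index pairs. Otherwise let $\kappa(x,y):=0$. Then
$$
\kappa(x,z)\ge\min\{\kappa(x,y),\kappa(y,z)\},\qquad \sum_y\kappa(x,y)^2\le H.\tag{2}
$$

Take $2\bar m$ independent subsamples $\mathcal D_1,\dots,\mathcal D_{2\bar m}$, each of Poisson size with mean $n':=n/(2\bar m)$. Define
$$
Y_x^{(i)}:=\frac1{\sqrt{n'}}\Big(\sum_{X\in\mathcal D_i}\varphi_x(X)-n'\int_{[0,1]^2}\varphi_x\Big),\qquad \xi^{(i)}_x:=Y_x^{(2i-1)}Y_x^{(2i)},
$$
and, for $m\in[\bar m]$, the *chain statistic*
$$
T_m:=\sum_{x_1,\dots,x_m\in\mathcal X}\ \prod_{i=1}^m\xi^{(i)}_{x_i}\ \prod_{i=1}^{m-1}\kappa(x_i,x_{i+1}).
$$
With $C_3$ from Lemma 10, the thresholds are given by
$$
\Gamma:=C_3B^2L,\qquad A:=2H\Gamma/\delta^2,\qquad t_m:=JA^{m/2}|\mathcal X|^{1/2}.
$$

> **Algorithm 2: Chain test**
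>
> **Input:** $100n$ sample points. Steps 1 and 2 use the first $n$.
>
> 1. Reject if Algorithm 1 rejects.
> 2. Reject if $|U|-\mathrm P_n(U)\ge4\sqrt{DvJ/n}$ for some set $U=W_x\cap[0,1]^2$ of an admissible type.
> 3. Draw the Poisson sizes. If their sum is at most $100n$, form the subsamples, and reject if $T_m\ge t_m/2$ for some admissible type and some $m\in[\bar m]$.
>
> **Output:** Accept if no step rejects.

### 2.5 A Random Oblique Histogram

The hard instance is a stack of thin slabs whose tilts fluctuate at every scale. Let $r\in\{1,2\}$ and $d=r+1$. Let $K=2^p$ be the largest power of two with $3K+1\le k$. For $0\le j\le p$, put
$$
\omega_j:=(p+1)^{-1/2}\ \text{ if } r=1,\qquad \omega_j:=2^{-1-j/4}\ \text{ if } r=2.
$$
In both cases $\sum_j\omega_j^2\le1$.

A dyadic interval $Q\subset[K]$ of level $j(Q)=j$ is a set $\{i2^j+1,\dots,(i+1)2^j\}$. Attach to each of them an independent vector $\eta_Q\sim N(0,I_r)$, and let $b(0)$ be independent and uniform on $[0,K]^r$. For $t\in[K]$, define
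$$
s(t):=\sum_{Q\ni t}\omega_{j(Q)}\eta_Q,\qquad b(t):=b(0)+\sum_{u=1}^ts(u).
$$
We call $t$ *good* if $\|b(t)-b(u)\|_1\le320|t-u|$ for all $u\in\{0,\dots,K\}$.

We work on $\Omega:=[0,1]^r\times[-650K,650K]$, which is an affine image of the cube, and take densities with respect to its uniform law. Let $\psi:=2^{-1/2}(\mathbf 1_{[0,1)}-\mathbf 1_{[-1,0)})$ and
$$\psi_{t,\beta}(x,y):=\psi\big(y-323t-\langle\beta,x\rangle\big),\qquad x\in[0,1]^r,\ y\in\mathbb R.$$
With independent uniform signs $\sigma_t$ and $\gamma:=2000\varepsilon$, the random density is
$$
q:=1+\gamma\sum_{t\text{ good}}\sigma_t\,\psi_{t,b(t)}.\tag{3}
$$

## 3 Theoretical Results

Throughout, $k\ge16$ and $0<\varepsilon\le1/2000$.

### 3.1 Sample Complexity in Dimension Three and Higher

**Theorem 2.** *For every $d\ge3$,*
$$
\frac{ck}{\varepsilon^2}\ \le\ n^*(\mathcal T_k(2),\varepsilon)\ \le\ n^*(\mathcal C_k,\varepsilon)\ \le\ \frac{Ck}{\varepsilon^2}.
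$$
*The upper bound also holds for $d=2$.*

**Remark (Testing versus learning).** The order $k/\varepsilon^2$ is the cost of learning a histogram whose cells are known. The upper bound places no restriction on the density or on the number of facets of a cell.

### 3.2 Sample Complexity in the Plane

**Theorem 3.** *Let $d=2$ and $B\ge2$. Then*
$$
\frac{ck}{\varepsilon^2\sqrt{\log k}}\ \le\ n^*(\mathcal T_k(2),\varepsilon)\ \le\ n^*(\mathcal C_k(B),\varepsilon)\ \le\ \frac{Ck(\log\log k)^5}{\varepsilon^2\sqrt{\log k}}.
$$

**Remark (Effect of the dimension).** For bounded densities, testing saves a factor $\sqrt k$ over $k/\varepsilon^2$ on the line, about $\sqrt{\log k}$ in the plane, and only a constant from dimension three on.

**Remark (Shape of the cells).** The trees in both lower bounds have depth at most $\lceil\log_2k\rceil$. In the plane their cells are trapezoids, so the lower bound also holds, with another constant, for partitions into $k$ triangles.

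### 3.3 Consequences for Related Problems

In identity testing, the uniform density is replaced by a known member of the class. In closeness testing, both densities are unknown and sampled.

**Corollary 4.** *For every $d\ge2$, the sample complexities of identity testing and of closeness testing in $\mathcal T_k$ lie between $ck/(\varepsilon^2\sqrt{\log k})$ and $Ck\log k/\varepsilon^2$.*

**Corollary 5.** *Let $X$ be uniform on $[0,1]^d$, with a label $Y\in\{-1,1\}$. Consider distinguishing independent uniform labels from labels for which some oblique tree with $k$ leaves has error at most $(1-\varepsilon)/2$. This requires $ck/(\varepsilon^2\sqrt{\log k})$ random examples if $d=2$, and $ck/\varepsilon^2$ if $d\ge3$.*

## 4 Comments and Discussions

### 4.1 Comparisons with Earlier Work

The closest result is the tester of Diakonikolas et al. (2019). It uses the fact that an axis-parallel box of volume $1/k$ has only polylogarithmically many shapes up to constant factors. An oblique cell has polynomially many, and Theorems 2 and 3 show that this obstacle affects every test.

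Our lower bounds use the second moment method with random signs, as in Ingster (1987) and Paninski (2008). The tilts form a hidden path, which connects the problem to the detection of a trail in a lattice (Arias-Castro et al., 2008). The lower bounds there use the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998), and our process for $r=2$ is a Gaussian variant of those paths. Controlling joint densities by conditional variances is the local nondeterminism argument of Berman (1973). For $r=1$, conditioning on the whole past loses a power of $\log k$. We avoid this loss by revealing the increments in order of decreasing scale.

Polynomial statistics of growing order were used for trail detection by Chatterjee and Zeitouni (2018), and for directed polymers by Berger and Lacoin (2017), both building on Lacoin (2010). The chain statistic belongs to this family. Here the observations are dependent and the signal has arbitrary heights, which we handle by bounding the second moment through the means of shorter chains. Dyadic parallelograms appear in the multiscale detection methods of Arias-Castro et al. (2005). Our count of packings is a weighted form of the argument of Kleitman and Winston (1982).

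### 4.2 Comments on the Remaining Gaps

Two gaps remain in the plane. For bounded densities, we do not determine the power of $\log\log k$. For unbounded densities, our upper and lower bounds differ by a factor $\sqrt{\log k}$. Moreover, Algorithm 1 performs an exhaustive search, and we make no claim about running time or about the dependence on $d$.

## 5 Error Analysis

### 5.1 Error Analysis for the Packing Test

**Lemma 6.** *The family $\mathcal E_v$ is finite. There are constants $C_0,\nu\ge1$, depending only on $d$, with the following properties.*

*(a) The interior of every convex subset of the cube with volume at least $C_0v$ contains a template.*

*(b) For $E\in\mathcal E_v$ and $R\ge1$, at most $CR^\nu$ templates $E'$ satisfy $|E\cap E'|\ge v/R$.*

For $v$ of order $1/k$, choosing $k$ templates freely gives $k^{O(k)}$ possibilities. The next result shows that disjointness reduces this number to $e^{O(k)}$.

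**Proposition 7.** *The number of pairwise disjoint subfamilies of $\mathcal E_v$ is at most $e^{C/v}$. If $kv\le1$, the number of those with at most $k$ members is at most $\exp\big(Ck\log(e/(kv))\big)$.*

Define the deficit of $q\in\mathcal C_k$ at level $\ell$ by
$$
\operatorname{def}_\ell(q):=\sum_{i:\ 2^{-\ell-1}<k|C_i|\le2^{-\ell}}(1-q_i)_+|C_i|.
$$
Since $q$ integrates to one, $\sum_\ell\operatorname{def}_\ell(q)=\|q-1\|_1/2$.

**Proposition 8.** *For every $n$, Algorithm 1 rejects the uniform density with probability at most $0.01$. For a suitable constant $C_2$, it rejects $q\in\mathcal C_k$ with probability at least $0.99$ whenever $\operatorname{def}_\ell(q)\ge C_22^{-|\ell|/4}\sqrt{k/n}$ for some $\ell$.*

### 5.2 Error Analysis for the Chain Test

**Lemma 9.** *The interior of every convex set $F\subset[0,1]^2$ with positive area contains a plank of area at least $|F|/192$.*

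Now fix a type and a density $q\le B$. Put
$$
\theta_x:=n'\Big(\int g\varphi_x\Big)^2,\qquad \Sigma_{xy}:=\int_{[0,1]^2}\varphi_x\varphi_y\,q,\qquad M_m:=\mathbb ET_m,\qquad M_0:=|\mathcal X|^{1/2}.
$$
Then $\mathbb E\xi_x^{(i)}=\theta_x\ge0$, and $\Sigma$ is the covariance matrix of $Y^{(i)}$.

**Lemma 10.** *There is an absolute constant $C_3$ such that $\Sigma\circ\Sigma\preceq\Gamma I$, where $\Gamma=C_3B^2L$.*

**Proposition 11.** *For every $m\in[\bar m]$,*
$$
\mathbb ET_m^2\le(1+\delta)^m\sum_{j=0}^m\binom mj(\delta A)^jM_{m-j}^2.\tag{4}
$$
*Consequently, the event that $T_m\ge t_m/2$ for some $m\in[\bar m]$ has probability at most $0.01J^{-2}$ if $q=1$. It has probability at least $0.99$ if $M_m\ge t_m$ for some $m\in[\bar m]$.*

**Proposition 12.** *Let $\mathcal S\subset\mathcal X$ index pairwise disjoint planks, and put $\bar\theta:=v\sum_{x\in\mathcal S}\theta_x$. Then, for $m\in[\bar m]$,*
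$$
\frac{M_m}{t_m}\ \ge\ \frac{\bar\theta}{J\sqrt{aA}}\Big(\frac{H\bar\theta}{4\sqrt A}\Big)^{m-1}.\tag{5}
$$

### 5.3 Error Analysis for the Lower Bounds

**Lemma 13.** *The function (3) always belongs to $\mathcal T_k(2)$, with depth at most $\lceil\log_2k\rceil$. With probability at least $19/20$, it satisfies $\|q-1\|_1\ge\varepsilon$.*

Put $\Lambda:=p+1$ if $r=1$, and $\Lambda:=1$ if $r=2$. The next proposition is the main step.

**Proposition 14.** *Let $V_1,\dots,V_K\ge0$ be functions on $\mathbb R^r$ with $\int V_t\le1$. If $0\le\lambda\le c/\Lambda$, then*
$$\mathbb E\prod_{t=1}^K\big(1+\lambda V_t(b(t))\big)\le1+2\lambda.$$

**Proposition 15.** *Draw $q$ from (3), and then draw $n$ independent points from $q$. If $n\le ck/(\varepsilon^2\sqrt\Lambda)$, the law of the sample is within total variation distance $1/10$ of that of a uniform sample.*

## 6 Proofs

### 6.1 Proofs Related to Section 5.1

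**Proof of Lemma 6.** Let $F$ and $E'$ be ellipsoids of volume $v$ with $|F\cap E'|\ge v/R$. Apply an affine map that sends $F$ to the unit ball $\mathbb B$. Then $E'$ becomes $z+S\mathbb B$, where $S$ is positive definite with eigenvalues $s_1\ge\dots\ge s_d$ of product one. The intersection lies in a box with sides $2\min\{s_i,1\}$. Hence
$$|\mathbb B|/R\le2^d\prod_i\min\{s_i,1\}=2^d\Big/\prod_i\max\{s_i,1\}\le2^d/s_1.$$
Since the two ellipsoids meet, it follows that
$$\|S\|\le CR,\qquad \|z\|\le CR,\qquad \|S^{-1}\|\le CR^{d-1}.\tag{6}$$

For (a), John's theorem gives an open ellipsoid $F_0$ inside the convex set, with at least a fraction $d^{-d}$ of its volume. Let $F$ be the concentric homothetic copy of volume $v$. By maximality, some template $E'$ satisfies $|F\cap E'|>v/2$. By (6), $E'$ lies in a dilation of $F$ by a constant factor. This dilation lies in $F_0$ when $C_0$ is large.

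For (b), take $F=E$. Suppose two pairs $(z,S)$ satisfying (6) differ by at most $cR^{-(d-1)}$ in every entry. Mapping the first ellipsoid onto $\mathbb B$ sends the second to $z''+S''\mathbb B$, where $\|z''\|$ and $\|S''-I\|$ are as small as we wish if $c$ is small. The two ellipsoids then share more than half of their volume. Thus each parameter cube of side $cR^{-(d-1)}$ contains at most one template, and $(CR^d)^{d^2+d}$ such cubes cover the range (6).

The same separation argument in the original coordinates bounds the size of every family with overlaps at most $v/2$. Hence $\mathcal E_v$ exists and is finite. ∎

**Proof of Proposition 7.** We first find a template that meets many others. Let $\mathcal F\subset\mathcal E_v$ have $j\ge1$ members. By the Cauchy–Schwarz inequality,
$$\sum_{E,E'\in\mathcal F}|E\cap E'|=\int\Big(\sum_{E\in\mathcal F}\mathbf 1_E\Big)^2\ge(jv)^2.$$
So some $E\in\mathcal F$ satisfies $\sum_{E'\in\mathcal F}|E\cap E'|/v\ge jv$.

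If $jv$ exceeds a suitable constant, choose $R\ge1$ with $CR^\nu=jv/2$, where $C$ is the constant in Lemma 6(b). The terms of size at least $1/R$ contribute at most $jv/2$ to the last sum. Therefore at least $Rjv/2$ members of $\mathcal F$ meet $E$. After decreasing $c$ to cover bounded $jv$, we conclude that some $E\in\mathcal F$ meets at least
$$\Delta_j:=\max\{1,\,c(jv)^{1+1/\nu}\}$$
members of $\mathcal F$, counting itself.

Fix $z\in(0,1]$, and let $Z(\mathcal F)$ be the sum of $z^{|\mathcal G|}$ over the pairwise disjoint subfamilies $\mathcal G\subset\mathcal F$. Let $u_j>0$ solve
$$e^{-u_j}+ze^{-\Delta_ju_j}=1.$$
The sequence $(u_j)$ is nonincreasing. With $U_j:=u_1+\dots+u_j$ and $U_0:=0$, we claim that $Z(\mathcal F)\le e^{U_j}$ whenever $|\mathcal F|=j$. This is clear for $j=0$. For $j\ge1$, split the sum according to whether $\mathcal G$ contains the template $E$ found above. Induction gives
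$$Z(\mathcal F)\le e^{U_j-u_j}+ze^{U_j-\Delta_ju_j}=e^{U_j}.$$

It remains to bound $u_j$. Since $\Delta_j\ge1$, we have $u_j\le\log(1+z)\le z$. Moreover, $u_j/2\le1-e^{-u_j}\le e^{-\Delta_ju_j}$. Thus $y:=\Delta_ju_j$ satisfies $e^y-1\le ye^y\le2\Delta_j$. With $\alpha:=1/(2\nu)$, we obtain
$$u_j\le\log(1+2\Delta_j)/\Delta_j\le C(jv)^{-1-\alpha}.$$
Consequently,
$$\log Z(\mathcal E_v)\le\frac1v\int_0^\infty\min\{z,Cx^{-1-\alpha}\}\,dx\le\frac Cv\,z^{\alpha/(1+\alpha)}.$$
The choice $z=1$ proves the first assertion. For the second, the count is at most $z^{-k}Z(\mathcal E_v)$, and we choose $z=(kv)^{(1+\alpha)/\alpha}$. ∎

**Proof of Proposition 8.** Each $U\in\mathcal U_\ell$ has volume at most $\bar v_\ell:=\min\{1,2^{-\ell}\}$, and
$$n\tau_\ell^2/\bar v_\ell=C_1^2k2^{\ell/2}.$$
Proposition 7 gives $\log|\mathcal U_\ell|\le Ck2^\ell$ for $\ell\le0$, and $\log|\mathcal U_\ell|\le Ck(1+\ell)$ for $\ell\ge0$. Both bounds are at most $Ck2^{\ell/2}$. By (1), the uniform density is rejected with probability at most
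$$\sum_\ell\exp\big(-(C_1^2/2-C)k2^{\ell/2}\big).$$
The numbers $k2^{\ell/2}$ are at least one and grow geometrically. Hence the sum is at most $0.01$ for large $C_1$.

Now let $q$ satisfy the stated condition at level $\ell$. By Lemma 6(a), each cell of this level with $q_i<1$ contains a template of volume $v_\ell\ge|C_i|/(2C_0)$ in its interior. The union $U$ of these templates belongs to $\mathcal U_\ell$. For $C_2:=4C_0C_1$, it satisfies
$$|U|-\int_Uq\ \ge\ \operatorname{def}_\ell(q)/(2C_0)\ \ge\ 2\tau_\ell.$$
By (1), the test fails to reject with probability at most $\bar v_\ell/(n\tau_\ell^2)\le C_1^{-2}\le0.01$. ∎

### 6.2 Proofs Related to Section 5.2

**Proof of Lemma 9.** Let $l$ be the length of the horizontal projection of $F$, and let $h$ be the supremum of the lengths of its vertical chords. Then $|F|\le lh$. By concavity, the chords over the middle half of the projection have length at least $h/4$.

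This middle half contains a dyadic interval $I$ of length $a>l/8$. Let $w$ be the power of two in $(h/24,h/12]$. The chords over the endpoints of $I$ have length at least $3w$, so each contains an interval $[iw,(i+1)w]$ in its relative interior. The convex hull of these two intervals is the required plank. ∎

**Proof of Lemma 10.** Let $G_{xy}:=\int_{\mathbb R^2}\varphi_x\varphi_y$. Then $0\preceq\Sigma\preceq BG$. By the Schur product theorem,
$$B^2\,G\circ G-\Sigma\circ\Sigma=(BG-\Sigma)\circ(BG+\Sigma)\succeq0.$$
It therefore suffices to bound the row sums of $G\circ G$ by $C\log D$.

The entry $G_{xy}$ vanishes unless $x$ and $y$ share the interval $I$. In that case, let $(i,i+j)$ be the difference of their index pairs. After rescaling,
$$G_{xy}=G(i,j):=\int_0^1R(i+tj)\,dt,$$
where $R$ is the autocorrelation of $\mathbf 1_{[0,1]}-D^{-1}\mathbf 1_{[0,D]}$. This function satisfies
$$\int R=0,\qquad \|R\|_1\le4,\qquad \|R\|_\infty\le1,\qquad |R(u)|\le\mathbf 1_{\{|u|<1\}}+3D^{-1}\mathbf 1_{\{|u|<D\}}.$$

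Hence $\sum_i|G(i,j)|\le8$ and $|G(i,j)|\le4/\max\{1,|j|\}$, which gives
$$\sum_iG(i,j)^2\le32/\max\{1,|j|\}.$$
Since $\int R=0$, the value $G(i,j)$ vanishes unless $|i|<D$ or $|i+j|<D$. For $j\ne0$, we therefore also have $\sum_iG(i,j)^2\le64D/j^2$. Summing the first bound over $|j|\le D$ and the second over $|j|>D$ gives $C\log D\le CL$. ∎

**Proof of Proposition 11.** Write $z_x:=\mathbb EY_x^{(i)}$, so that $\theta_x=z_x^2$. By independence,
$$0\le\mathbb E\xi^{(i)}_x\xi^{(i)}_y=(z_xz_y+\Sigma_{xy})^2\le(1+\delta)\big(\theta_x\theta_y+\delta^{-1}\Sigma_{xy}^2\big).$$
The weights $\mathsf w(x_1,\dots,x_m):=\prod_{i<m}\kappa(x_i,x_{i+1})$ are nonnegative, so this entrywise bound can be used in every factor of $\mathbb ET_m^2$. Tensor powers preserve the order of positive semidefinite matrices. Lemma 10 then yields
$$
\mathbb ET_m^2\le(1+\delta)^m\big\langle\mathsf w,(\theta\theta^\top+\delta^{-1}\Gamma I)^{\otimes m}\mathsf w\big\rangle
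=(1+\delta)^m\sum_{S\subset[m]}(\Gamma/\delta)^{|S|}\|\mathsf w_S\|_2^2,\tag{7}
$$
where $\mathsf w_S(x_S):=\sum_{x_{S^c}}\mathsf w(x)\prod_{i\notin S}\theta_{x_i}$.

We claim that
$$\|\mathsf w_S\|_2\le(2H)^{|S|/2}M_{m-|S|}.\tag{8}$$
For $S=[m]$, (2) gives $\|\mathsf w\|_2^2\le|\mathcal X|H^{m-1}$, which suffices. Otherwise, fix $x_{S^c}$. The sum $\sum_{x_S}\mathsf w(x)^2$ factorizes over the maximal runs of consecutive indices in $S$.

A run of length $j$ at an end of $[m]$ contributes at most $H^j$, by (2). Consider a run of length $j$ between two fixed points $y$ and $y'$. By the first part of (2), one of its $j+1$ links has weight at most $\kappa(y,y')$. Bound that link by $\kappa(y,y')$, and sum the two remaining chains starting from their free ends. The run contributes at most
$$(j+1)H^j\kappa(y,y')^2\le(2H)^j\kappa(y,y')^2.$$
Thus $(\sum_{x_S}\mathsf w(x)^2)^{1/2}$ is at most $(2H)^{|S|/2}$ times the weight of the shorter chain $x_{S^c}$. Minkowski's inequality now gives (8). Since $2H\Gamma/\delta=\delta A$, (7) and (8) imply (4).

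If $q=1$, then $M_1=\dots=M_{\bar m}=0$, and (4) gives $\mathbb ET_m^2\le(2\delta)^mt_m^2/J^2$. The probability in question is at most $4J^{-2}\sum_{m\ge1}(2\delta)^m\le0.01J^{-2}$.

For the last assertion, let $m\ge1$ be the least index with $M_m\ge t_m$. Since also $M_0\le t_0$, for $1\le j\le m$ we have
$$M_{m-j}\le t_{m-j}=A^{-j/2}t_m\le A^{-j/2}M_m.$$
Therefore (4) gives $\mathbb ET_m^2\le(1+\delta)^{2m}M_m^2$. By Chebyshev's inequality,
$$\Pr(T_m<M_m/2)\le4(e^{0.002}-1)<0.01.\qquad∎$$

**Proof of Proposition 12.** Let $\tilde\theta:=\theta\mathbf 1_{\mathcal S}$ and $\Theta:=\sum_x\tilde\theta_x=\bar\theta/v$. We may assume $\Theta>0$. For $0\le h<H$, write $x\sim_hy$ if $x$ and $y$ share the interval $I$ and a dyadic square of side $2^h$. Then
$$\kappa(x,y)=\sum_{h=0}^{H-1}c_h\mathbf 1_{\{x\sim_hy\}},$$
where $c_h=2^{-h-1}$ for $h<H-1$ and $c_{H-1}=2^{-(H-1)}$. In particular, $\kappa$ is positive semidefinite.

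Disjoint planks over the same interval do not cross, so their index pairs form a sequence that increases in both coordinates. Such a sequence meets at most $2N2^{-h}$ dyadic squares of side $2^h$. There are $1/a$ intervals, so $\mathcal S$ meets at most $2^{1-h}/v$ classes of $\sim_h$. The Cauchy–Schwarz inequality at each level gives
$$\langle\tilde\theta,\kappa\tilde\theta\rangle\ge\sum_{h=0}^{H-1}2^{-h-1}\frac{\Theta^2}{2^{1-h}/v}=\frac{Hv\Theta^2}4.$$

Let $F:=\operatorname{diag}(\tilde\theta)^{1/2}\kappa\operatorname{diag}(\tilde\theta)^{1/2}$, and let $u:=(\tilde\theta/\Theta)^{1/2}$, which is a unit vector. All terms of $M_m$ are nonnegative. Restricting them to $\mathcal S$ and applying Jensen's inequality to the spectrum of $F$, we get
$$M_m\ge\Theta\langle u,F^{m-1}u\rangle\ge\Theta\langle u,Fu\rangle^{m-1}\ge\frac{\bar\theta}v\Big(\frac{H\bar\theta}4\Big)^{m-1}.$$
Dividing by $t_m=JA^{m/2}\sqrt a/v$ proves (5). ∎

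### 6.3 Proofs Related to Section 5.3

**Proof of Lemma 13.** For good indices $t<u$ and $x\in[0,1]^r$,
$$323(u-t)+\langle b(u)-b(t),x\rangle\ge3.$$
Hence the slabs supporting the functions $\psi_{t,b(t)}$, for good $t$, are disjoint and ordered. They lie in $\Omega$, because $\|b(t)\|_1\le322K$ for good $t$. Since $\int\psi=0$ and $\gamma\le1$, the function $q$ is a density bounded by $2$.

Its cells are cut out by at most $3K$ hyperplanes that do not cross in $\Omega$. Splitting recursively at the median hyperplane gives a tree with at most $3K+1\le k$ leaves and the stated depth.

If $t$ is not good, there is $u\ne t$ with $\|b(t)-b(u)\|_1>320|t-u|$. The integer interval with endpoints $t$ and $u$ has at most $2|t-u|$ points. With $s(0):=0$, the average of $\|s\|_1$ over this interval exceeds $160$. A minimal cover of the indices that are not good by such intervals covers each point at most twice. Their number is therefore at most $\frac1{80}\sum_u\|s(u)\|_1$.

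This bound has expectation at most $K/40$. By Markov's inequality, at least $K/2$ indices are good with probability at least $19/20$. On that event,
$$\|q-1\|_1\ge\frac{\gamma\sqrt2\,(K/2)}{1300K}\ge\varepsilon.\qquad∎$$

**Proof of Proposition 14.** Expand the product, and consider the term with indices $t_0<t_1<\dots<t_m$. Put
$$I_i:=\{t_{i-1}+1,\dots,t_i\},\qquad S_i:=\sum_{u\in I_i}s(u),\qquad i\in[m].$$
Given any order on $[m]$, let $\varsigma_i^2$ be the conditional variance of one coordinate of $S_i$, given the earlier increments. The coordinates are independent Gaussian processes, and $b(0)$ has density at most $K^{-r}$. Hence the joint density of $(b(t_0),\dots,b(t_m))$ is at most $K^{-r}\prod_i\varsigma_i^{-r}$. The expectation of the term is at most $\lambda^{m+1}$ times this number.

We will choose the orders so that, for each fixed $t_0$ and $m$,
$$\sum_{t_1,\dots,t_m}\prod_{i=1}^m\varsigma_i^{-r}\le(C\Lambda)^m.\tag{9}$$
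Given (9), the expectation of the product is at most $1+K^{1-r}\sum_{m\ge0}\lambda^{m+1}(C\Lambda)^m\le1+2\lambda$.

Let $Q_i$ be a largest dyadic interval in $I_i$, and let $j_i$ be its level. Then $|I_i|<4\cdot2^{j_i}$. So at most $\prod_i(4\cdot2^{j_i})$ tuples $(t_1,\dots,t_m)$ have given levels $(j_1,\dots,j_m)$.

*The case $r=2$.* The vector $\eta_{Q_i}$ enters no increment other than $S_i$. Thus $\varsigma_i\ge\omega_{j_i}2^{j_i}$ in any order. The left side of (9) is at most
$$\Big(\sum_j4\cdot2^j\omega_j^{-2}4^{-j}\Big)^m\le\Big(16\sum_{j\ge0}2^{-j/2}\Big)^m.$$

*The case $r=1$.* Write $\omega:=(p+1)^{-1/2}$. Order the indices by decreasing $j_i$, breaking ties from left to right. The *neighbors* of $i$ are the nearest earlier indices on its left and on its right, when they exist. Its *parent* $\pi(i)$ is the neighbor that comes later in the order. Put $e_i:=j_{\pi(i)}-j_i$, and put $e_i:=p-j_i$ for the first index. Then $0\le e_i\le p-j_i$, and every neighbor $l$ of $i$ satisfies $j_l\ge j_i+e_i$.

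We claim that
$$\varsigma_i\ge\tfrac13\,\omega\,2^{j_i}\sqrt{e_i+1}.\tag{10}$$
For coefficients $(c_Q)$, put $f:=\sum_Qc_Q\mathbf 1_Q$ and $Z:=\sum_Qc_Q\eta_Q$. Then
$$\operatorname{Cov}(Z,S_l)=\omega\sum_{u\in I_l}f(u).$$
If this vanishes for every $l$ earlier than $i$, the Cauchy–Schwarz inequality gives $\varsigma_i^2\ge\operatorname{Cov}(Z,S_i)^2/\operatorname{Var}Z$.

Let $f_0$ be the sum of the indicators of $Q_i$ and of its $e_i$ nearest dyadic ancestors. Its sum over $I_i$ is at least $(e_i+1)2^{j_i}$, and its total sum is less than $2\cdot2^{j_i+e_i}$. Its support is an interval of length $2^{j_i+e_i}$ that meets $I_i$. The interval of each neighbor is at least that long, so the support meets no other earlier interval.

For each neighbor $l$, subtract from $f_0$ the multiple of $\mathbf 1_{Q_l}$ that makes the sum over $I_l$ zero. The multiplier lies in $[0,2]$, and the values on $I_i$ do not change. The resulting $Z$ is uncorrelated with all earlier increments, and
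$$\operatorname{Cov}(Z,S_i)\ge\omega(e_i+1)2^{j_i},\qquad \operatorname{Var}Z\le e_i+9\le9(e_i+1).$$
This proves (10).

The map $\pi$ describes the binary search tree obtained by inserting the indices in the chosen order. There are at most $4^m$ such trees, and the tree together with $(e_i)$ determines $(j_i)$. By (10), the left side of (9) is at most
$$4^m\Big(\sum_{e=0}^p\frac{12}{\omega\sqrt{e+1}}\Big)^m\le\big(96(p+1)\big)^m.\qquad∎$$

**Proof of Proposition 15.** Let $q'$ be an independent copy of $q$, built from $b'$ and $\sigma'$. For $t$ good for $b$ and $u$ good for $b'$, put
$$\rho_{tu}:=\langle\psi_{t,b(t)},\psi_{u,b'(u)}\rangle,$$
where the inner product is taken with Lebesgue measure on $[0,1]^r\times\mathbb R$. Both families are orthonormal, so $\rho$ has operator norm at most one.

Let $\mu:=n\gamma^2/(1300K)\le Cn\varepsilon^2/k$. The $\chi^2$-divergence of the mixture from the uniform sample satisfies
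$$1+\chi^2=\mathbb E\Big(1+\frac\mu n\,\sigma^\top\rho\,\sigma'\Big)^n\le\mathbb E\exp(\mu\,\sigma^\top\rho\,\sigma').\tag{11}$$
Here the base of the power is nonnegative, since it is the mean of $qq'$.

Replacing $\sigma$, and then $\sigma'$, by standard Gaussian vectors can only increase the last expectation. For $\mu^2\le1/2$, its conditional value given $b$ and $b'$ is therefore at most
$$\det(I-\mu^2\rho^\top\rho)^{-1/2}\le\exp\Big(\mu^2\sum_{t,u}\rho_{tu}^2\Big)\le\prod_{t=1}^K\big(1+2\mu^2V_t(b(t))\big),\tag{12}$$
where
$$V_t(\beta):=\sum_{u\text{ good for }b'}\langle\psi_{t,\beta},\psi_{u,b'(u)}\rangle^2.$$
The last step in (12) uses $V_t\le1$, which follows from Bessel's inequality.

We next bound $\int V_t$. Let $R$ be the autocorrelation of $\psi$, and put
$$F(y,\beta):=\int_{[0,1]^r}R(y+\langle\beta,x\rangle)\,dx.$$
Then $\langle\psi_{t,\beta},\psi_{u,\beta'}\rangle=F(323(t-u),\beta-\beta')$. The function $R$ is even, has integral zero, and is supported in $[-2,2]$. Its first two primitives are therefore bounded and supported in $[-2,2]$.

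Integrate explicitly in each coordinate with $|\beta_i|>1$. The other coordinates move the argument by at most $2$. This gives
$$|F(y,\beta)|\le C\prod_{i=1}^r\frac1{1+|\beta_i|}\cdot\mathbf 1\big\{|y+\langle\beta,e\rangle|\le4\text{ for some }e\in\{0,1\}^r\big\}.$$
For fixed $\beta$, at most $2^r$ multiples $y$ of $323$ satisfy this condition. Translating $\beta$ separately in each summand, we obtain
$$\int V_t(\beta)\,d\beta\le\int\sum_{u\in\mathbb Z}F(323u,\beta)^2\,d\beta\le C.$$

The functions $V_t$ depend only on $b'$. Conditionally on $b'$, Proposition 14 applies to (12) and gives $\chi^2\le C\mu^2$ whenever $\mu^2\le c/\Lambda$. The total variation distance is at most $\frac12\sqrt{\chi^2}$, which proves the assertion. ∎

### 6.4 Proofs Related to Section 3

**Proof of the lower bounds in Theorems 2 and 3.** Let $d=r+1$. By Lemma 13, a valid test rejects the mixture with probability at least $\frac{19}{20}\cdot\frac23$. It rejects the uniform density with probability at most $\frac13$. The difference is at least $0.3$, so Proposition 15 forces $n>ck/(\varepsilon^2\sqrt\Lambda)$.

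This covers $d=2$ and $d=3$. For $d>3$, use the three-dimensional construction and let the density be constant in the other coordinates. The likelihood ratios do not change. ∎

**Proof of the upper bound in Theorem 2.** If the condition of Proposition 8 fails at every level, then
$$\|q-1\|_1=2\sum_\ell\operatorname{def}_\ell(q)\le C\sqrt{k/n}.$$
For $n>C^2k/\varepsilon^2$, this contradicts $\|q-1\|_1\ge\varepsilon$. Hence Algorithm 1 is a valid test. ∎

**Proof of the upper bound in Theorem 3.** For bounded $k$, the upper bound of Theorem 2 applies. We may thus assume that $k$ is large. Run Algorithm 2 with
$$n:=\Big\lceil\frac{kL^5}{\varepsilon^2\sqrt J}\Big\rceil.$$
There are $O(JL)\le J^2$ admissible types, with at most $k^3$ planks in total. For each of these types, $H\le2J$ and $A\le CHL^3$. The Poisson sizes sum to more than $100n$ with probability at most $0.01$.

Under the uniform density, the three steps reject with probabilities at most $0.01$, $k^3e^{-8J}$ and $0.01$. These bounds follow from Proposition 8, (1) and Proposition 11, respectively.

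Now let $q\in\mathcal C_k(B)$ satisfy $\|q-1\|_1\ge\varepsilon$. We may assume that the condition of Proposition 8 fails at every level, since otherwise Step 1 rejects with probability at least $0.99$. The cells with $k|C_i|\notin[J^{-2},J^2]$ then have total deficit at most
$$CJ^{-1/2}\sqrt{k/n}\le C\varepsilon J^{-1/4}\le\varepsilon/4.$$
Similarly, by (1) and Step 2, we may assume that every plank of an admissible type satisfies
$$\int_{W_x}g\ge-8\sqrt{DvJ/n}.\tag{13}$$

The remaining cells with $g_i:=q_i-1<0$ have total deficit at least $\varepsilon/4$. By Lemma 9, they contain pairwise disjoint planks $P_i$ of admissible types with $\sum_i|g_i||P_i|\ge\varepsilon/768$. Define the *strength* of a type as
$$\zeta:=n\sum_ig_i^2|P_i|^2,$$
where the sum runs over the chosen planks of that type. At most $k$ planks were chosen. By the Cauchy–Schwarz inequality, the strengths sum to at least $cn\varepsilon^2/k\ge cL^5J^{-1/2}$.

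If $P_i=P_x$, then (13) gives $\sqrt n\int g\varphi_x\le-\sqrt{nv}\,|g_i|+8\sqrt{J/D}$. It follows that
$$2\bar m\,\theta_x\ge\tfrac12nvg_i^2-64J^{-3}.$$
A type has at most $1/v$ chosen planks. Taking them as $\mathcal S$ in Proposition 12, we get
$$\bar\theta\ge\frac{\zeta/2-64J^{-3}}{2\bar m}.\tag{14}$$
We distinguish two cases.

*The types with $a\le J^{-10}$ carry at least half of the total strength.* One of them has $\zeta\ge cL^5J^{-5/2}$, and (14) gives $\bar\theta\ge cL^4J^{-5/2}$. By (5) with $m=1$,
$$\frac{M_1}{t_1}\ge\frac{cL^4J^{-5/2}}{J\cdot J^{-5}\cdot J^{1/2}L^{3/2}}\ge1.$$

*The types with $a>J^{-10}$ carry at least half of the total strength.* There are only $O(L^2)$ such types. One of them has $\zeta\ge cL^3J^{-1/2}$, and (14) gives $\bar\theta\ge cL^2J^{-1/2}$. Moreover, $N=a/v\ge kJ^{-12}$, so $H\ge J/2$. For large $k$, we therefore have
$$\frac{H\bar\theta}{4\sqrt A}\ge c\sqrt L\ge2,\qquad \frac{\bar\theta}{J\sqrt{aA}}\ge J^{-2}.$$
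By (5), $M_{\bar m}/t_{\bar m}\ge J^{-2}2^{\bar m-1}\ge1$.

In both cases, Proposition 11 shows that Algorithm 2 rejects with probability at least $0.98$. ∎

**Proof of Corollary 4.** Uniformity testing reduces to both problems, which gives the lower bound.

For the upper bound, consider the sets $\{q>q'\}$ with $q,q'\in\mathcal T_k$. On $m$ points, an oblique tree produces at most $4^k(m+1)^{Ck}$ assignments to leaves. The leaf values of two trees have at most $(2k)^{2k}$ weak orderings. Hence these sets have VC dimension $V=O(k\log k)$. For a density in the class, the minimum distance estimate has expected $L_1$-error $O(\sqrt{V/n})$ (Devroye and Lugosi, 2001). It suffices to learn each unknown density to error $\varepsilon/5$ and compare the results. ∎

**Proof of Corollary 5.** Draw $q$ from (3), and let $\mathbb E[Y\mid X]=g(X)$. The tree classifier $\operatorname{sign}g$, with any fixed label where $g=0$, has error $(1-\|g\|_1)/2$. The likelihood ratio of one example with respect to uniform labels is $1+Yg(X)$. Thus the $\chi^2$-divergence is again given by (11), and the proof of the lower bounds applies without change. ∎

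## References

E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

E. Arias-Castro, D. L. Donoho, and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory*, 2005.

I. Benjamini, R. Pemantle, and Y. Peres. Unpredictable paths and percolation. *Annals of Probability*, 1998.

Q. Berger and H. Lacoin. The high-temperature behavior for the directed polymer in dimension 1+2. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2017.

S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal*, 1973.

M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. *Annals of Applied Probability*, 2018.

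S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. *STOC*, 2008.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas, D. M. Kane, and S. Liu. Testing closeness of multivariate distributions via Ramsey theory. *STOC*, 2024.

I. Diakonikolas, D. M. Kane, and V. Nikishkin. Testing identity of structured distributions. *SODA*, 2015.

I. Diakonikolas, D. M. Kane, and J. Peebles. Testing identity of multidimensional histograms. *COLT*, 2019. arXiv:1804.03636.

O. Häggström and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. *Annals of Probability*, 1998.

Yu. I. Ingster. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 1987.

M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *Journal of Computer and System Sciences*, 2000.

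D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.

S. K. Murthy, S. Kasif, and S. Salzberg. A system for induction of oblique decision trees. *Journal of Artificial Intelligence Research*, 1994.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.
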